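# Complementary Coverage in Clustered Preference Learning: Exponential Time or Quadratically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling offline preference data is most attractive when a test user's cluster-mates cover the directions that her own log misses. The algorithms of Liu et al. (2026), however, pool only users who are individually well covered. We determine the cost of dropping this requirement in a panel model. There are at most $J$ clusters, each panel of users covers a known subspace and contains a cluster-mate of the test user, and $s$ panels form a well-conditioned cover of the feature space. The offline data identify the test user's preferences, and any unit vector can be posed to her as a query.

An $\varepsilon$-optimal policy can then be found in time $J^s\cdot\mathrm{poly}$ with no queries, or in polynomial time with $O(s^2J/\varepsilon^2)$ queries. Assuming the randomized Exponential Time Hypothesis, **every learner needs $J^{\Omega(s)}$ time or $\Omega(s^2J/\varepsilon^2)$ queries**. This holds for small $\varepsilon$ as $s\to\infty$, under mild growth conditions on $J$, $1/\varepsilon$ and the dimension $d\ge sJ$, even when the cluster gap is constant. With two clusters, it makes the $\tilde O(d/\sqrt N)$ guarantee that Liu et al. obtain without pooling optimal, up to logarithms, among subexponential-time learners.

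## 1. Introduction

A log of pairwise comparisons usually covers only some directions of the feature space. Liu et al. (2026) propose two remedies. The learner can borrow the logs of users with the same preferences, or put a few new comparisons to the test user. They emphasize the case in which other users are rich exactly where the test user is poor, as when different annotation datasets probe different values.

Their clustering rule does not reach the extreme form of this case. It compares users through confidence radii based on each user's own smallest eigenvalue, so two users who each miss a direction are not connected (Remark 2.2). It is natural to hope that a better rule would need coverage only of the cluster as a whole. We ask:

*If a cluster covers the feature space only jointly, how much computation and how many active queries does it take to use its data?*

**Contributions.** (i) For the panel instances of Definition 2.1, we give two algorithms (Theorem 3.1). One needs no queries and time $J^s\cdot\mathrm{poly}$. The other runs in polynomial time and makes $O(s^2J/\varepsilon^2)$ unit-vector queries, whatever the dimension.

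(ii) Our main result is that these are essentially the only two options (Theorem 4.4). Under the randomized Exponential Time Hypothesis (rETH) and the growth conditions of Definition 4.3, there is a constant $c>0$ such that no learner succeeds with time $J^{cs}$ and $cs^2J/\varepsilon^2$ queries. The query bound is tight up to a constant factor, and the time bound up to a constant in the exponent. In particular, a constant fraction of the queries that solve the problem outright does not make the computation easy.

The difficulty in (ii) comes from the active phase. Clustering incomplete data is known to be hard, but the usual reductions cannot answer queries, because the answers depend on the hidden solution. We arrange for the queries to see essentially only a hash of that solution, and show that a successful learner would make the hash decodable. Appendix A discusses earlier work and the tools we borrow.

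## 2. Setting

**Notations.** We write $[s]=\{1,\dots,s\}$, $\|\cdot\|$ for the Euclidean norm, and $\sigma(t)=1/(1+e^{-t})$. The letter $C$ denotes absolute constants.

We use the model of Liu et al. (2026). There are $U$ users, and user $v$ has a preference vector $\theta_v\in\mathbb R^d$ with $\|\theta_v\|\le1$. Users in one cluster share a vector, and the clusters are unknown. A known feature map satisfies $\|\phi(x,a)\|\le1$. A comparison with feature difference $z=\phi(x,a)-\phi(x,a')$ returns an independent label with mean $\sigma(\langle\theta_v,z\rangle)$. User $v$ has an offline log with a fixed design and Gram matrix $M_v=\sum_i z_v^i(z_v^i)^\top$.

The learner sees all logs, puts $N$ adaptively chosen comparisons to the test user $u_t$, and outputs a policy $\pi$. Its loss is
$$\mathrm{SubOpt}(\pi)=\mathbb E_{x\sim\rho_p}\Big[\max_a\langle\theta_{u_t},\phi(x,a)\rangle-\langle\theta_{u_t},\phi(x,\pi(x))\rangle\Big].$$
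The greedy policy for an estimate $\hat\theta$ has loss at most $2\|\hat\theta-\theta_{u_t}\|$. As in Lemma 4.3 of Liu et al., we assume that every vector in the unit ball is an available query.

Inputs, queries and outputs are rational, and time is measured in the usual bit model. In Section 3 we suppress the routine rounding of maximum likelihood estimates (MLEs) and orthonormal bases.

**Definition 2.1** (Panel instance). An *$(s,J,\varepsilon)$-panel instance* has at most $J$ clusters. The test user forms panel $0$, and the other users are split into known panels $1,\dots,B$, where $B\ge s$. Each panel $b$ has a known orthogonal projector $P_b$. For a known resolution $\tau\le\varepsilon/3$, the following hold.

- **(P1) Local coverage.** Every user $v$ in panel $b$ has $M_v\succeq\Lambda P_b$, where $\Lambda=\lceil C_0s(d+\log U)/\tau^2\rceil$ and $C_0$ is a large absolute constant.
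- **(P2) Joint coverage.** Every panel contains a user from the cluster of $u_t$, and $P_1+\dots+P_s\succeq I$.
- **(P3) Identifiability.** Suppose $\theta\in\mathbb R^d$, and every panel $b\ge0$ has a user $v$ with $\|P_b(\theta-\theta_v)\|\le\tau$. Then $\|\theta-\theta_{u_t}\|\le\varepsilon/2$.

A panel can be viewed as one annotation dataset with its own annotators. The case $s=1$ says that some cluster-mate is individually well covered.

**Remark 2.2** (The existing rule). By (P1) and (P2), the test user's cluster has pooled Gram matrix at least $\Lambda I$. An oracle that knew the clusters would therefore need no queries.

In Algorithm 1 of Liu et al., however, a user with singular $M_v$ has confidence radius greater than $1$. Two such users are never connected at any threshold $\hat\gamma\le2$, which is the diameter of the parameter set. If every log is singular, their hybrid algorithm runs without neighbors, and their Theorem 4.1 gives loss $\tilde O(d/\sqrt N)$.

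**Assumption 2.3** (rETH). For some $\beta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\beta_0n})$.

## 3. Algorithms with Complementary Coverage

### 3.1. Algorithm Design

**Candidate lists.** Set $\eta=\tau/(5\sqrt s)$. For each user $v$ in panel $b$, compute the MLE $\hat\theta_v$ over the unit ball and put $c_v=P_b\hat\theta_v$. For $b\in[s]$, let $\mathcal L_b$ be a maximal subset of these points with pairwise distances greater than $2\eta$. A choice $c=(c_1,\dots,c_s)$ of one point per list gives the estimate
$$\Theta(c)=\Big(\sum_{b\le s}P_b\Big)^{-1}\sum_{b\le s}c_b .$$

**Algorithm 1 (Search).** Enumerate all choices $c$. Return any $\Theta(c)$ such that every panel $b\ge0$ has a user $v$ with $\|P_b\Theta(c)-c_v\|\le4\sqrt s\,\eta$.

**Algorithm 2 (Query).** Set $n_0=\lceil Cs/\varepsilon^2\rceil$. For each $b\in[s]$, repeat the following for $\ell=0,1,\dots$ until $\mathcal L_b$ has a single point $c_b$.

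1. Query each vector of an orthonormal basis of $W=\operatorname{span}\mathcal L_b$ exactly $\lceil n_0(3/2)^\ell\rceil$ times.
2. Estimate the projection $P_W\theta_{u_t}$ as in Lemma C.1.
3. Keep the $\lceil|\mathcal L_b|/2\rceil$ points closest to this estimate.

Return $\Theta(c)$. Both algorithms act greedily on the returned vector. They stop with an arbitrary output if a list has more than $J$ points or no choice is accepted.

### 3.2. Theoretical Results for Algorithms 1 and 2

**Theorem 3.1.** *On every $(s,J,\varepsilon)$-panel instance with $\varepsilon\le 1$, each algorithm has loss at most $\varepsilon$ with probability at least $9/10$.*

*(a) Algorithm 1 makes no queries and takes $J^s$ times a polynomial in the input size.*

*(b) Algorithm 2 makes at most $Cs^2J/\varepsilon^2$ queries and takes time polynomial in the input size, $J$ and $1/\varepsilon$. It does not need (P3).*

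The proof is in Appendix B.1. Algorithm 2 ignores every panel beyond the first $s$, and so discards the evidence that makes the instance identifiable. We show next that an efficient learner cannot in general do better.

## 4. Lower Bound with Active Data-Augmentation

### 4.1. Instance Design

Fix $s$, $J\ge2$, $d\ge sJ$, $\varepsilon\le1/2000$ and $1\le p<s$. Put $k=\lfloor\log_2J\rfloor$ and $q=2^k$.

An *exact-one constraint* lists at most five Boolean literals and requires exactly one of them to be true. Let $\Sigma$ be a system of at most $sk$ such constraints, on variables indexed by $(b,i)\in[s-1]\times[k]$. Assume that $\Sigma$ has a unique solution $(\alpha_1,\dots,\alpha_{s-1})$, with $\alpha_b\in\mathbb F_2^k$. Set $\alpha_s=0$.

**Clusters.** Take $sq$ coordinate vectors $e_{b,j}$, for $b\in[s]$ and $j\in\mathbb F_2^k$. Those with a common $b$ form *block $b$*. The other $d-sq$ coordinates are padding. Each block has a height $h_b$:

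- The *visible* blocks $b\le p$ have height $h$, a power of $1/2$ with $400\varepsilon\le h\sqrt p<800\varepsilon$.
- The *faint* blocks $p<b<s$ have height $h'=\varepsilon/(100d^2)$.
- The *reference* block $b=s$ has height $1/2$.

There is one cluster for each $g\in\mathbb F_2^k$, with vector
$$\theta^g=\sum_{b\le s}h_b\,e_{b,\alpha_b+g}.$$
The test user is in cluster $0$.

**Encoding the constraints.** Let $u_{b,i}=h_b^{-1}\sum_j(-1)^{j_i}e_{b,j}$. Represent the variable $(b,i)$ by the vector $(u_{s,i}-u_{b,i})/2$, and its negation by $(u_{s,i}+u_{b,i})/2$. For any assignment $\beta$, extended by $\beta_s=0$, the vector $f$ of a literal on $(b,i)$ satisfies
$$\Big\langle f,\ \sum_{b'}h_{b'}e_{b',\beta_{b'}+g}\Big\rangle=(-1)^{g_i}\,\mathbf 1\{\text{the literal is true under }\beta\}.\tag{1}$$
For a constraint $Q$, let $f_Q$ be the sum of the vectors of its literals.

**Panels.** Set $\tau=h'/(10d^2)$. Every panel $b\ge1$ has one user from each cluster. Users are listed in uniformly random order, independently across panels.

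- In panel $b\in[s]$, each log repeats every $e_{b,j}$ exactly $\Lambda$ times.
- Each constraint $Q$ has a panel whose logs repeat $h'f_Q/(5q)$ exactly $\lceil\Lambda(5q/h')^2\rceil$ times.
- The test user has the design of panel $s$.

Every log also repeats each padding coordinate $\Lambda$ times. Each panel's projector is onto the span of its design.

**Policy task.** The action set is the unit ball, and there are two equally likely contexts. We set $\phi(x_1,a)=\Pi a$ and $\phi(x_2,a)=a$, where $\Pi$ projects onto the visible blocks. Every query in the unit ball is available at $x_2$.

### 4.2. Theoretical Results

The first lemma says that the logs determine the solution of $\Sigma$, yet can be generated without knowing it.

**Lemma 4.1.** *For every ordering of the users, the construction is an $(s,J,\varepsilon)$-panel instance of size at most $(d/\varepsilon)^{C}$. Distinct clusters are at distance at least $1/\sqrt2$, and every $P_b$ has rank at least $d-sJ$. With random orderings, the offline data can be sampled from $\Sigma$ and the parameters alone in time $\mathrm{poly}(d/\varepsilon)$, up to arbitrarily small constant error in total variation.*

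For $w=(w_1,\dots,w_p)\in(\mathbb F_2^k)^p$, define
$$\vartheta(w)=\tfrac12e_{s,0}+h\sum_{b\le p}e_{b,w_b}.$$
The second lemma bounds what queries achieve without help from the logs.

**Lemma 4.2.** *Let $w$ be uniform. A strategy with no other information about $w$ makes at most $N$ adaptive queries of norm at most $2$, answered according to $\vartheta(w)$. It then outputs $\hat w$. The expected fraction of blocks with $\hat w_b=w_b$ is at most*
$$\frac1q+\frac1{100}+5h\sqrt{\frac N{pq}}.$$

**Definition 4.3** (Admissible parameters). Sequences $J(s)$, $\varepsilon(s)$, $d(s)$ are *admissible* if $J$, $1/\varepsilon$ and $d$ are integers computable in time $\mathrm{poly}(s\log J)$, and
$$2\le J(s)\le J(s+1)\le J(s)^2,\qquad \varepsilon\le\tfrac1{2000},\qquad d\ge sJ,\qquad \log(d/\varepsilon)=o(s\log J).$$
For example, $J$ may be constant or a fixed power of $s$, with $d\ge sJ$ and $1/\varepsilon$ polynomial in $s$.

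**Theorem 4.4** (Time or queries). *Assume rETH. There is a constant $c>0$ such that the following holds for all admissible parameters. No randomized learner can, for all large $s$ and on every $(s,J,\varepsilon)$-panel instance of dimension $d$ and size at most $(d/\varepsilon)^C$,*

- *run in time at most $J^{cs}$,*
- *make at most $cs^2J/\varepsilon^2$ queries, and*
- *attain loss at most $\varepsilon$ with probability at least $2/3$.*

*This remains true if the cluster gap is at least $1/\sqrt2$, every panel $b\ge1$ has exactly one user from each cluster, and every $P_b$ has rank at least $d-sJ$.*

The input has size $J^{o(s)}$, so the theorem covers all polynomial-time learners. Taking $J=2$ and $d=2s$ gives the following.

**Corollary 4.5** (Two clusters). *Assume rETH. There is $c'>0$ such that, for admissible $\varepsilon$, no learner attains loss $\varepsilon$ with probability $2/3$ using time $2^{c'd}$ and $c'd^2/\varepsilon^2$ queries for all large even $d$. This holds on polynomial-size instances with two clusters at constant distance, on which Algorithm 1 needs no queries.*

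Thus the bound $\tilde O(d/\sqrt N)$ of Remark 2.2 is optimal up to logarithms for subexponential-time learners, although it makes no use of the other users.

**Remark 4.6** (A few missing directions are enough). Let $J=2$ and take $d$ much larger than $s$, with $s=\omega(\log d)$. Every user then covers all but $2s$ directions, which may be as few as about $\log^2d$. Polynomial-time learners still need $\Omega(s^2/\varepsilon^2)$ queries. Conversely, when $s=O(\log d)$, Algorithm 1 runs in polynomial time.

**Remark 4.7** (Whom to query). The barrier depends on the protocol of Liu et al., in which only the test user is queried. On our instances, $O(J\log(sJ))$ reference-block queries to each user of panels $1,\dots,s$ would reveal their clusters with high probability. That cost does not depend on $\varepsilon$.

## 5. Conclusion

In the panel model and under rETH, replacing individual coverage by joint coverage costs either $J^{\Theta(s)}$ time or $\Theta(s^2J/\varepsilon^2)$ queries to the test user. The lower bound is a worst-case statement about designs. It uses polynomially long logs and faint coordinates, and does not apply to random designs. The upper bounds use the panel structure and the conditioning in (P2). The efficient query complexity for ill-conditioned covers, and for learners who may query any user, is not determined here.

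## Appendix

Appendix A compares our results with earlier work. Appendix B proves the statements of Sections 3 and 4, using the technical lemmas of Appendix C.

## A. Related Works and Comparisons of Main Results

**Clustered and hybrid learning.** Liu et al. (2025) give statistical upper and lower bounds for offline clustering under a regularity assumption that covers every direction for every user. Kong et al. (2020) pool small regression tasks efficiently under isotropic random designs. For one user with Gaussian rewards and $r$ uncovered directions, Chandak et al. (2026) show that $\Theta(r^2/\varepsilon^2)$ online samples are needed. Their lower bound is statistical, whereas on our instances an unbounded learner needs no queries.

**Hardness of clustering.** Lee and Schulman (2013) prove NP-hardness and exponential-time lower bounds for clustering affine subspaces. Yi et al. (2014) and Fickus et al. (2014) prove NP-hardness for mixed regression and phase retrieval. Our constraint panels use the same kind of sign ambiguity. These results do not allow the learner to query the hidden vector. Decatur et al. (1999) and Servedio (2000) use cryptographic assumptions to separate efficient from unrestricted sample complexity for specially constructed concept classes. To our knowledge, no time–query trade-off was known for pooling partial logs.

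**Borrowed tools.** Algorithm 2 adapts median elimination (Even-Dar et al., 2002; see also Maiti et al., 2026). Lemma 4.2 is a change-of-measure bound of the kind used by Arias-Castro et al. (2013) and, for multi-task bandits, by Maiti et al. Linear-size hashing and its use for hardcore functions are due to Ishai et al. (2008), Baron et al. (2013), and Druk and Ishai (2014).

*Table 1. Resources for loss $\varepsilon$ on panel instances in which every log is singular.*

| | Result | Time | Queries | Condition |
|---|---|---|---|---|
| Previous | Liu et al. (2026), Theorem 4.1 | not analyzed | $\tilde O(d^2/\varepsilon^2)$ | no users pooled |
| Upper bound | Theorem 3.1(a) | $J^s\cdot\mathrm{poly}$ | $0$ | (P1)–(P3) |
| Upper bound | Theorem 3.1(b) | $\mathrm{poly}$ | $O(s^2J/\varepsilon^2)$ | (P1), (P2) |
| Lower bound | Theorem 4.4 | at most $J^{cs}$ | $\Omega(s^2J/\varepsilon^2)$ | rETH, admissible parameters |

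## B. Detailed Proofs

We repeatedly use the inequality
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(t))\,\|\,\mathrm{Ber}(\sigma(t'))\big)\le(t-t')^2/8,\tag{2}$$
which holds because $\sigma'\le1/4$.

### B.1. Proof of Theorem 3.1

Write $\theta=\theta_{u_t}$.

**The lists.** The following MLE bound is standard (Zhu et al., 2023). Let $\zeta=\sum_i(y_v^i-\sigma(\langle\theta_v,z_v^i\rangle))z_v^i$. On the unit ball, the negative log-likelihood has Hessian at least $\sigma'(2)M_v$. Hence
$$\|\hat\theta_v-\theta_v\|_{M_v}\le C\|(M_v^{+})^{1/2}\zeta\|,$$
where $M_v^+$ is the pseudoinverse. The vector on the right is sub-Gaussian with variance proxy $1/4$ in every direction. By a net argument and a union bound, its squared norm is at most $C(d+\log U)$ for all users, with probability at least $19/20$.

On this event, (P1) gives $\|c_v-P_b\theta_v\|\le\eta$. We condition on it. Two users of one cluster in one panel have points within $2\eta$, so $|\mathcal L_b|\le J$. By (P2) and maximality, $\mathcal L_b$ has a point within $3\eta$ of $P_b\theta$.

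Put $S=\sum_{b\le s}P_b\succeq I$ and $\Delta=\Theta(c)-\theta$. Then
$$\|\Delta\|_S^2=\sum_b\langle P_b\Delta,\,c_b-P_b\theta\rangle .$$
By Cauchy–Schwarz,
$$\|\Theta(c)-\theta\|^2\le\sum_{b\le s}\|c_b-P_b\theta\|^2.\tag{3}$$

**Part (a).** By (3), some choice has $\|\Theta(c)-\theta\|\le3\sqrt s\,\eta$. It passes the test, using a cluster-mate in each panel. Any choice that passes satisfies the premise of (P3), since $4\sqrt s\,\eta+\eta\le\tau$. The output is therefore within $\varepsilon/2$ of $\theta$.

**Part (b).** Consider a round with $L$ candidates and $n$ queries per basis vector, and condition on the past. Put $D_c=\|c-P_b\theta\|$, and let $c_*$ be the best candidate. Let $e$ be the error in the estimate of $P_W\theta$.

If $c_*$ is kept, the best distance does not increase. Otherwise every kept $c$ is at least as close to the estimate as $c_*$. Since $W\subseteq\operatorname{range}P_b$, this gives
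$$D_c^2-D_{c_*}^2\le2\langle c-c_*,e\rangle\le2(D_c+D_{c_*})\,|\langle v_c,e\rangle|,\qquad v_c=\frac{c-c_*}{\|c-c_*\|}.$$
So $D_c-D_{c_*}\le2|\langle v_c,e\rangle|$. At least $L/2$ candidates are kept. Hence the increase $I$ in the best distance satisfies
$$I^2\le\frac8L\sum_{c\ne c_*}\langle v_c,e\rangle^2,$$
and Lemma C.1 gives $\mathbb EI^2\le C/n$.

By Minkowski's inequality, the total increase for one list has second moment at most $C/n_0$. By (3) and Markov's inequality, with probability at least $19/20$,
$$\|\Theta(c)-\theta\|\le3\sqrt s\,\eta+\sqrt{Cs/n_0}\le\varepsilon/2,$$
provided the constant in $n_0$ is large enough.

Round $\ell$ has at most $2J/2^\ell$ candidates. Each list therefore uses at most $4Jn_0\sum_\ell(3/4)^\ell=16Jn_0$ queries, and the total is $O(s^2J/\varepsilon^2)$. ∎

### B.2. Proof of Lemma 4.1

We have $\|\theta^g\|^2\le\frac14+ph^2+sh'^2\le1$. The reference block alone separates distinct clusters by $1/\sqrt2$. The padding gives the rank bound.

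Exactly one literal of each constraint $Q$ is true under $\alpha$. If it is a literal on $(b,i)$, then (1) gives
$$\langle f_Q,\theta^g\rangle=(-1)^{g_i}.\tag{4}$$
Thus $\|f_Q\|\ge1$. Every height is at least $h'$, so also $\|f_Q\|\le5q/h'$. The designs therefore have norm at most $1$ and satisfy (P1). Condition (P2) and the size bound are immediate.

For (P3), let $\theta$ satisfy its premise. The block panels give symbols $\beta_b$ such that $P_b\theta$ is within $\tau$ of $h_be_{b,\beta_b}$. Panel $0$ lets us take $\beta_s=0$. Put $\theta'=\sum_bh_be_{b,\beta_b}$. Then $\|\theta-\theta'\|\le\tau\sqrt s$.

By (4), the panel of $Q$ shows that $\langle f_Q,\theta\rangle$ is within $\tau\|f_Q\|$ of $1$ or $-1$. So the distance from $\langle f_Q,\theta'\rangle$ to $\{1,-1\}$ is at most
$$\tau(1+\sqrt s)\,\frac{5q}{h'}\le\frac{q\sqrt s}{d^2}<1.$$
By (1) with $g=0$, the number $\langle f_Q,\theta'\rangle$ counts the literals of $Q$ that are true under $\beta$. It must equal $1$. Hence $\beta$ solves $\Sigma$, and $\beta=\alpha$ by uniqueness. It follows that $\|\theta-\theta^0\|\le\tau\sqrt s\le\varepsilon/2$.

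Finally, a user's labels depend only on $P_b\theta_v$.

- In block panel $b$, these projections are the $q$ vectors $h_be_{b,j}$ in uniformly random order.
- In a constraint panel, (4) shows that half the users have $\langle f_Q,\theta_v\rangle=1$ and half have $-1$, in uniformly random order.
- The test user's projection is $e_{s,0}/2$.

None of these distributions involves $\alpha$. All can be sampled to the stated accuracy in polynomial time. ∎

### B.3. Proof of Lemma 4.2

Define the *energy* of block $b$ as the sum of $z_{b,j}^2$ over all queries $z$ and all $j$. The total energy is at most $4N$. So in every run, at most $p/100$ blocks have energy above $K=400N/p$.

Fix $b$ and the other symbols. Stop the strategy, with no output, just before any query that would take the energy of block $b$ above $K$. Let $\mathbb P_j$ be the law of the stopped run when $w_b=j$. Let $\mathbb P_\emptyset$ be its law when block $b$ of the parameter is zero. By the chain rule and (2),
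$$\frac1q\sum_j\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_j)\le\frac{h^2K}{8q}.$$
Pinsker's and Jensen's inequalities give
$$\frac1q\sum_j\mathbb P_j(\text{not stopped},\ \hat w_b=j)\le\frac1q+\sqrt{\frac{h^2K}{16q}}=\frac1q+5h\sqrt{\frac N{pq}}.$$
Average over $b$ and the other symbols. Blocks of energy above $K$ add at most $1/100$. ∎

### B.4. Proof of Theorem 4.4

Let $\beta_1$ and $\Delta_0$ be the constants of Lemma C.2. Suppose that a learner as in the theorem exists. Let $F$ be a 3-CNF with $n$ variables, at most $\Delta_0n$ clauses, and a unique satisfying assignment $\xi$. We find $\xi$ in time $O(2^{\beta_1n})$, contradicting Lemma C.2.

**Step 1: the constraint system.** For $m\le n$ and a seed $r$, let $H_r:\mathbb F_2^n\to\mathbb F_2^m$ be the map of Lemma C.3. Build a circuit of $O(n)$ binary gates that computes $F$ and $H_r$, with a separate gate for each output bit.

Give each wire a variable. For a gate $o=v\circ v'$, add variables $t_{00},t_{01},t_{10},t_{11}$ and four exact-one constraints:
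$$\{t_{00},t_{01},t_{10},t_{11}\},\qquad\{t_{10},t_{11},\neg v\},\qquad\{t_{01},t_{11},\neg v'\},\qquad\{t_{ij}:i\circ j=1\}\cup\{\neg o\}.$$
These force $t_{ij}=\mathbf 1\{(v,v')=(i,j)\}$ and $o=v\circ v'$. One more constraint, with a single literal, forces the output of $F$ to be true. The system has a unique solution. It has at most $C_1n$ variables, where $C_1\ge1$ depends only on $\Delta_0$.

Choose the least $s$ with $(s-1)k(s)\ge C_1n$, where $k(s)=\lfloor\log_2J(s)\rfloor$. Then $s\to\infty$ with $n$. Admissibility gives $k(s)\le3k(s-1)$, so for large $n$,
$$C_1n\le sk\le6C_1n.\tag{5}$$
For a small constant $\mu>0$, chosen in Step 5, set $p=\lfloor\mu n/k\rfloor$ and $m=pk$. For large $n$, we have $\mu s/(12C_1)\le p<s$.

Place the $m$ hash outputs in the visible blocks and all other variables in the faint blocks. Force each unused variable to zero with a one-literal constraint. The resulting system $\Sigma_{F,r}$ has at most $sk$ constraints, and its unique solution satisfies
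$$(\alpha_1,\dots,\alpha_p)=H_r\xi.$$

**Step 2: a test.** Given $r$ and $w\in\mathbb F_2^m$, compute a random score $D(r,w)\in[0,1]$ as follows.

1. Sample the offline data for $\Sigma_{F,r}$ using Lemma 4.1.
2. Run the learner, answering its queries according to $\vartheta(w)$.
3. Let $\hat w_b$ be the index of the largest coordinate of $\pi(x_1)$ in block $b$.
4. Return the fraction of $b\le p$ with $\hat w_b=w_b$.

Return $0$ if the learner exceeds its time or query bound, or produces an invalid query or output. Use enough precision that rounding changes the expected score by at most $0.005$. The test does not use $\xi$, and takes time $\mathrm{poly}(J^{cs},d/\varepsilon)$.

**Step 3: the true hash scores high.** Let $w=H_r\xi$. Then $\vartheta(w)$ differs from $\theta^0$ only in the faint blocks, by a vector of squared norm at most $sh'^2$. We may assume $c\le1$, so $N\le d^2/\varepsilon^2$. By (2), the KL divergence between the real and simulated runs is at most
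$$Nsh'^2/2\le5\cdot10^{-5}.$$
Their total variation distance is therefore at most $0.005$.

Put $R=h\sqrt p=\|\Pi\theta^0\|\ge400\varepsilon$. Loss at most $\varepsilon$ implies $\langle\Pi\theta^0,\pi(x_1)\rangle\ge R-2\varepsilon$. Hence
$$\|\Pi\theta^0/R-\pi(x_1)\|^2\le4\varepsilon/R\le1/100.$$
Each block with $\hat w_b\ne w_b$ contributes at least $1/(2p)$ to the left side. So at least $98\%$ of the blocks are correct.

The learner's guarantee holds for every ordering of the users, and hence for random orderings. For every $r$,
$$\mathbb E\,D(r,H_r\xi)\ge(2/3-0.005)(0.98)-0.005\ge0.64.\tag{6}$$

**Step 4: a random string scores low.** Let $w$ be uniform. The simulated offline data are independent of $w$, so Lemma 4.2 applies. Since $h<800\varepsilon/\sqrt p$ and $q\ge J/2$,
$$5h\sqrt{\frac N{pq}}\le4000\sqrt{2c}\,\frac sp\le0.04,$$
provided $c$ is small in terms of $\mu$ and $C_1$. As $q\ge2$, for every $r$ we get
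$$\mathbb E\,D(r,w)\le0.5+0.01+0.04+0.005\le0.56.\tag{7}$$

**Step 5: decoding.** For $\nu\in\mathbb F_2^m$, define
$$f_\nu(r)=\mathbb E\big[D(r,w)(-1)^{\nu\cdot w}\big],$$
where the expectation is over uniform $w$ and the coins of the test. One run of the test gives an unbiased sample of $f_\nu(r)$ in $[-1,1]$.

Fourier inversion in $w$, together with (6) and (7), gives
$$\sum_{\nu\ne0}\mathbb E_r\big[f_\nu(r)(-1)^{\nu\cdot H_r\xi}\big]\ge\frac1{20}.$$
By Lemma C.3, $\nu\cdot H_r\xi=r\cdot B_\nu\xi$, where $B_\nu$ is injective. So for some $\nu\ne0$, the function $f_\nu$ has a Fourier coefficient of at least $2^{-m}/20$ at the frequency $B_\nu\xi$.

For every $\nu\ne0$, apply Lemma C.4 to $f_\nu$ with threshold $2^{-m}/20$. For each listed frequency $v$, solve $B_\nu\xi'=v$ by Gaussian elimination and check whether $\xi'$ satisfies $F$. This finds $\xi$ with probability at least $9/10$.

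We have $m\le\mu n$. By (5), $J^{cs}\le2^{12cC_1n}$, and admissibility gives $d/\varepsilon=2^{o(n)}$. The total time is therefore
$$\mathrm{poly}(n,2^m,J^{cs},d/\varepsilon)\le2^{(C\mu+CcC_1+o(1))n}.$$
Choose $\mu$, and then $c$, so that $C\mu+CcC_1<\beta_1$ and Step 4 holds. Neither choice depends on the admissible sequences. This contradicts Lemma C.2.

The learner's guarantee was used only on the instances of Section 4.1. These have all the additional properties listed in the theorem. ∎

## C. Technical Lemmas

**Lemma C.1** (Estimating a projection). *Let $\|\theta\|\le1$. Querying each vector of an orthonormal basis of a subspace $W$ exactly $n$ times gives an estimate of $P_W\theta$ whose error $e$ satisfies $\mathbb E\langle v,e\rangle^2\le C/n$ for every fixed unit vector $v$.*

*Proof.* Let $\psi$ equal $\sigma^{-1}$ on $[1/4,3/4]$, extended affinely to a $C^1$ function on $[0,1]$. Its derivative is bounded and Lipschitz. Estimate each coordinate $t\in[-1,1]$ by $\psi(\bar y)$, where $\bar y$ is the mean label. These estimates are independent and have variance at most $C/n$.

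Let $m(t)=\mathbb E_t\psi(\bar y)$. By symmetry, $m(0)=0$. Differentiating the likelihood and expanding $\psi$ at $\sigma(t)\in[1/4,3/4]$ gives
$$m'(t)=n\,\mathbb E_t\big[\psi(\bar y)(\bar y-\sigma(t))\big]=1+O\big(n\,\mathbb E_t|\bar y-\sigma(t)|^3\big)=1+O(n^{-1/2}).$$
Hence $|m(t)-t|\le C|t|/\sqrt n$, and the bias vector has norm at most $C\|\theta\|/\sqrt n$. Adding the variance and the squared bias proves the claim. ∎

**Lemma C.2** (Sparse formulas with one solution). *Under rETH, there are $\beta_1>0$ and $\Delta_0$ with the following property. No randomized $O(2^{\beta_1n})$-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable 3-CNF with $n$ variables and at most $\Delta_0n$ clauses.*

*Proof.* Calabro et al. (2008) show that if 3-CNFs promised to have at most one solution can be decided in randomized time $2^{\delta n}$ for every $\delta>0$, then so can 3-SAT. Under rETH, this promise problem therefore has no $O(2^{3\beta_1n})$-time algorithm for some $\beta_1>0$.

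The sparsification lemma of Impagliazzo et al. (2001) writes a 3-CNF, in time $2^{\beta_1n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\beta_1n}$ 3-CNFs on the same variables. Each has at most $\Delta_0n$ clauses, where $\Delta_0$ depends only on $\beta_1$.

If the original formula has one solution, some member of the disjunction has exactly that solution. Run the supposed algorithm twice on every member, with a time limit, and check its outputs. This decides the promise problem in time $2^{2\beta_1n}\mathrm{poly}(n)$, a contradiction. ∎

**Lemma C.3** (Linear-size bilinear hashing; cf. Ishai et al., 2008; Druk and Ishai, 2014). *For $m\le n$, there are linear maps $H_r:\mathbb F_2^n\to\mathbb F_2^m$, indexed by seeds $r$ of $O(n)$ bits, with two properties. Each $H_r$ has a circuit of size $O(n)$. For every $\nu\ne0$, there is an injective linear map $B_\nu$ with $\nu\cdot H_r\xi=r\cdot B_\nu\xi$ for all $r$ and $\xi$. The circuits and the maps $B_\nu$ can be constructed in polynomial time.*

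*Proof.* Spielman (1996) constructs in polynomial time a linear code $G:\mathbb F_2^n\to\mathbb F_2^L$ with $L=O(n)$ and an XOR circuit of size $O(n)$. Its nonzero codewords have weight at least $\delta_0L$, for a constant $\delta_0>0$. Reversing the wires gives a circuit of size $O(n)$ for $G^\top$.

Explicit constant-degree expanders and the expander mixing lemma give a set $\Gamma\subseteq[L]\times[L]$ of size $O(L)$ that meets every product $A\times A'$ with $|A|,|A'|\ge\delta_0L$. If necessary, we first pad the code with zeros and decrease $\delta_0$ by a constant factor.

For $r\in\mathbb F_2^\Gamma$, let $R_r$ be the $L\times L$ matrix with entries $r_{ij}$ on $\Gamma$ and zeros elsewhere. Let $H_r$ consist of the first $m$ rows of $G^\top R_rG$. It has a circuit of size $O(n)$. Extending $\nu$ by zeros,
$$\nu\cdot H_r\xi=\sum_{(i,j)\in\Gamma}r_{ij}\,(G\nu)_i\,(G\xi)_j .$$
Define $B_\nu\xi=\big((G\nu)_i(G\xi)_j\big)_{(i,j)\in\Gamma}$. If $\nu$ and $\xi$ are nonzero, then $\Gamma$ meets the product of the supports of $G\nu$ and $G\xi$. Thus $B_\nu\xi\ne0$. ∎

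**Lemma C.4** (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). *Suppose that, on input $r\in\mathbb F_2^\ell$, an oracle returns a fresh random value in $[-1,1]$ with mean $f(r)$. For any $\delta>0$, one can use $\mathrm{poly}(\ell,1/\delta)$ time and oracle calls to output a list that, with probability at least $9/10$, contains every $v$ with $|\mathbb E_r f(r)(-1)^{r\cdot v}|\ge\delta$.*

The usual statement assumes an exact oracle. The Kushilevitz–Mansour algorithm only estimates averages of $f(r)f(r')$ multiplied by known signs. Two independent calls give a bounded unbiased sample of this product, so the same proof applies.
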